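# The time–memory trade-off of distributed generalized Nash equilibrium seeking over lossy networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine, up to logarithmic factors, how many communication rounds are needed to compute the variational generalized Nash equilibrium (GNE) of a strongly monotone game when packets are lost at random and the agents have bounded memory. On every graph, the answer is the least cost of a rooted spanning tree. The cost is the depth of the tree plus the largest ratio between the expected number of subtrees that an agent fails to hear in one round and the size of its memory. We attain this bound with an algorithm (LR-GENO) that needs only node variables. Our main contribution is the matching lower bound. It holds for all algorithms, including nonlinear and randomized ones that use acknowledgements, and already at constant accuracy. Finally, we evaluate the bound on several networks, where the price of node variables ranges from polylogarithmic to almost linear in the number of agents.

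## 1. Introduction

### 1.1 Motivation and literature overview

Agents that compete for shared resources, such as firms that supply capacity-limited markets, play a game with coupling constraints. Distributed algorithms compute an equilibrium of such a game by exchanging messages over a graph [1–3]. The asynchronous method of Yi and Pavel [2] uses one auxiliary variable per edge, so the memory of an agent grows with its degree. Cenedese, Belgioioso, Grammatico and Cao [3] showed that a constant number of auxiliary variables per node is enough. Their algorithm, AD-GENO, adds all incoming messages into one register. It requires every message to arrive, and they left lossy communication as an open problem.

The difficulty is already present in average consensus, where packet losses bias the standard algorithms [4, 5]. Running sums [6], relaxed ADMM [7] and the packet-loss protocol of [8] remove the bias by storing a variable for each neighbor. Duplicate-insensitive sketches [9] avoid this, but their size grows polynomially with the inverse accuracy. It is natural to ask whether a better algorithm could be fast, tolerate losses and keep only node variables, all at once.

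The closest lower bounds concern a single machine. Raz and Zhan [10], and Dinur [11] for bounded error, proved that a machine with $S$ bits that sees randomly chosen bits of an $N$-bit input needs about $N^2/S$ samples to compute their parity or majority. This resembles a star with passive leaves. In a network, however, the senders also have memory, receive feedback, and can duplicate and reroute their data. The cost of summation under node crashes is studied in [12], and memory limits over reliable links in [13]. To the best of our knowledge, the trade-off between time and memory on a general lossy network was not known.

In this paper, we determine it. Suppose that agent $v$ has $S_v$ bits of memory and that link $\{w,v\}$ loses each packet with probability $p_{wv}\le 1/2$. Up to logarithmic factors, the optimal number of rounds is

$$
\Psi:=\min_{\mathcal T}\Big\{\operatorname{depth}(\mathcal T)+\max_{v}\frac1{S_v}\sum_{c\text{ child of }v}\ \prod_{w\in\mathcal T_c\cap\mathcal N_v}p_{wv}\Big\}. \tag{1}
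$$

Here $\mathcal T$ ranges over rooted spanning trees, $\mathcal T_c$ is the subtree of $c$, and $\mathcal N_v$ is the neighborhood of $v$ in the graph.

Without losses, or with edge variables, $\Psi$ is comparable to the diameter. With losses and node variables it can be of order $N/\log N$ on a graph of diameter two. Thus node variables can always be made robust to losses, and (1) gives the price on each network.

The lower bound extracts a spanning tree from an arbitrary algorithm. It uses the Hellinger-distance method of information complexity [14–16], a halving scheme in the style of approximation algorithms for telephone broadcast [17, 18], and the rounding theorem of [19]. The new step is to show that the information stored by the agents is a feasible solution of a scheduling problem.

### 1.2 Organization of the paper

Sections 2 and 3 fix the notation and the model. Section 4 gives a summation routine (LR-SUM), on which the equilibrium seeking algorithm of Section 5 (LR-GENO) is built. Section 6 contains the main result. Section 7 treats specific networks and asynchronous activations, and Section 8 concludes. The proofs are in the appendices.

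## 2. Notation

### 2.1 Basic notation

The Euclidean and spectral norms are denoted by $\|\cdot\|$, the all-ones vector by $\mathbf 1$, and the projection onto a closed convex set $\Omega$ by $\operatorname{proj}_\Omega$. The number of ones in a binary vector $u$ is $|u|$. The graph $\mathcal G-U$ is obtained from $\mathcal G$ by deleting the vertices in $U$. In a rooted tree $\mathcal T$, the set $\mathcal T_c$ consists of $c$ and its descendants. There are $N\ge2$ agents, and $L:=\lceil\log_2N\rceil$.

### 2.2 Information-theoretic notation

Mutual information $\mathrm I$ and relative entropy $\mathrm{KL}$ are measured in nats. The squared Hellinger distance between laws on a finite set is
$$h^2(P,Q):=1-\sum_y\sqrt{P(y)Q(y)}.$$
We use the following standard facts: $h$ is a metric, $h^2$ is jointly convex, $\mathrm{KL}(P\|Q)\ge2h^2(P,Q)$, and the total variation distance is at most $\sqrt2\,h$.

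## 3. Problem Formulation

### 3.1 Mathematical formulation

Fix a dimension bound $d\ge1$ and a conditioning parameter $\kappa\ge3$. The constant $C$ and the constants in $O(\cdot)$ depend only on $d$ and $\kappa$.

#### 3.1.1 Feasible strategy set

Agent $i\in\mathcal N:=\{1,\dots,N\}$ chooses $x_i\in\Omega_i\subset\mathbb R^{n_i}$. With $\boldsymbol\Omega:=\prod_i\Omega_i$, $A:=[A_1,\dots,A_N]$ and $b\in\mathbb R^m$, the feasible set is $\mathcal X:=\{\boldsymbol x\in\boldsymbol\Omega: A\boldsymbol x\le b\}$. We write $\sigma(\boldsymbol x):=A\boldsymbol x/N$.

**Standing Assumption 1** (Constraints). Each $\Omega_i$ is a nonempty closed convex subset of the unit ball. Moreover, $n_i,m\le d$, $\|A_i\|\le1$, $\|b\|_\infty\le2N$, and some $\bar{\boldsymbol x}\in\boldsymbol\Omega$ satisfies $A\bar{\boldsymbol x}\le b-(N/\kappa)\mathbf 1$. □

#### 3.1.2 Cost functions

The cost $f_i$ of agent $i$ depends on its own strategy, on the aggregate $\sigma(\boldsymbol x)$, and on the strategies of a given set $\mathcal C_i$ of its neighbors. The pseudo-gradient is $F:=\operatorname{col}((\nabla_{x_i}f_i)_{i\in\mathcal N})$.

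**Standing Assumption 2** (Costs). Each $f_i$ is convex and continuously differentiable in $x_i$, and
$$\nabla_{x_i}f_i(\boldsymbol x)=G_i\big(x_i;(x_j)_{j\in\mathcal C_i},\sigma(\boldsymbol x)\big),$$
where $G_i(x_i;\cdot)$ is globally $\kappa$-Lipschitz. On $\boldsymbol\Omega$, we have $\|\nabla_{x_i}f_i\|\le\kappa$, and $F$ is $1$-strongly monotone and $\kappa$-Lipschitz. □

We call such games *admissible*. If $\mathcal C_i$ contains all neighbors of $i$, this is a normalized form of the setting of [3]. If every $\mathcal C_i$ is empty, the game is aggregative, like the network Cournot game in [3]. The *data* $(\Omega_i,A_i,G_i)$ are known only to agent $i$. The dimensions and $b$ are public.

#### 3.1.3 Communication network

The agents are the vertices of a connected undirected graph $\mathcal G$. Edge $\{i,j\}$ has loss probability $p_{ij}=p_{ji}\in[0,1/2]$. Agent $i$ has a state $s_i(t)\in\{0,1\}^{S_i}$, initially zero, where $S_i\ge1$. Round $t=1,2,\dots$ has three steps.

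1. *Writing.* Each agent $i$ sends each neighbor a packet, of any length, computed from its data and $s_i(t-1)$.
2. *Transmission.* A packet on edge $\{i,j\}$ is lost with probability $p_{ij}$. A delivered packet automatically triggers an acknowledgement, which carries no other content and is also lost with probability $p_{ij}$. All losses are independent.
3. *Reading and update.* Agent $i$ computes $s_i(t)$ from its data, $s_i(t-1)$, and the packets and acknowledgements it received, with their senders' identities.

After $T$ rounds, agent $i$ computes an output $\hat x_i$ from its data and $s_i(T)$.

An *algorithm* is any choice of these maps. They may depend on $t$, on the whole network $(\mathcal G,p,S)$, on the public parameters, and on a shared random seed independent of the losses. Only the state counts as memory. The program, the data and the workspace for local computations are free.

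### 3.2 Generalized Nash equilibrium

The variational GNE (v-GNE) is the unique $\boldsymbol x^*\in\mathcal X$ with $\langle F(\boldsymbol x^*),\boldsymbol x-\boldsymbol x^*\rangle\ge0$ for all $\boldsymbol x\in\mathcal X$; see [1, 3]. By Slater's condition, a point $\boldsymbol x^*\in\mathcal X$ is the v-GNE if and only if some $\lambda^*\ge0$ satisfies

$$
\langle F(\boldsymbol x^*)+A^\top\lambda^*,\boldsymbol x-\boldsymbol x^*\rangle\ge0\quad\forall\boldsymbol x\in\boldsymbol\Omega,\qquad\langle\lambda^*,b-A\boldsymbol x^*\rangle=0. \tag{2}
$$

**Definition 1** (Round complexity). $T^*(\varepsilon)$ is the least $T\ge1$ for which some $T$-round algorithm achieves $\mathbb P[\|\hat{\boldsymbol x}-\boldsymbol x^*\|\le\varepsilon]\ge2/3$ on every admissible game. □

### 3.3 The cost of a spanning tree

For $B\subseteq\mathcal N\setminus\{v\}$, let
$$q(B,v):=\prod_{w\in B\cap\mathcal N_v}p_{wv}.$$
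This is the probability that $v$ receives nothing from $B$ in a round. It is at most $1/2$ if $v$ has a neighbor in $B$, and equals $1$ otherwise.

**Definition 2** (Load and cost). For a rooted spanning tree $\mathcal T$ of $\mathcal G$,
$$
\operatorname{load}(v):=\sum_{c\text{ child of }v}q(\mathcal T_c,v),\qquad\operatorname{cost}(\mathcal T):=\operatorname{depth}(\mathcal T)+\max_v\frac{\operatorname{load}(v)}{S_v}.
$$
The quantity $\Psi$ in (1) is the minimum cost. □

Edges outside the tree enter the load, because any neighbor of $v$ in $\mathcal T_c$ can report on behalf of that subtree.

## 4. Loss-Resilient Summation (LR-SUM)

### 4.1 Algorithm design

Each agent holds an element $a_i$ of a finite abelian group, encoded in $\beta$ bits, and all agents must learn $\sum_ia_i$. To count each subtree exactly once, an agent goes through its children in a fixed order and remembers only those that it failed to hear. To make failures rare, a subtree first distributes its sum to all its members, which then broadcast it together. The heavy-path decomposition [20] limits the number of such distributions.

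Fix a rooted spanning tree $\mathcal T$. At each internal vertex, call one child with a largest subtree *heavy* and the others *light*. The edges to heavy children partition the vertices into *heavy paths*. The *level* of $v$ is the number of light vertices on the path from the root to $v$, including $v$. It is at most $L$, since the subtree of a light vertex is less than half as large as that of its parent.

For a light child $c$ of $v$, call $\mathcal T_c\cap\mathcal N_v$ the *group* of $c$. Agent $v$ reads its packets in a fixed order, group by group. To *try* $c$ means to read its group. The try succeeds if at least one packet has arrived, and then the content of the first one is added to $a_v$.

For $\delta\in(0,1/2]$, set
$$
\tau:=\Big\lceil\log_2\frac{5NL}\delta\Big\rceil,\qquad k_v:=\Big\lfloor\frac{S_v}{2L}\Big\rfloor,
$$
$$
T_1:=\max_v\Big\lceil\frac{5\operatorname{load}(v)}{k_v}\Big\rceil+4\tau+1,\qquad T_2:=3(\operatorname{depth}(\mathcal T)+\tau).
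$$

> **Algorithm 1: LR-SUM**
>
> Each agent $i$ has an accumulator $a_i$ and a register $z_i$. For $l=L,L-1,\dots,0$:
>
> **Collect** ($T_1$ rounds). Agents of level above $l$ broadcast their registers. In each round, each agent $v$ of level $l$ first tries the children on its pending list. It then tries new light children, in order, while the list has fewer than $k_v$ entries. A child is on the list exactly when its latest try failed.
>
> **Climb** ($T_2$ rounds). An agent of level $l$ is *ready* if it is a leaf, or once it has added the accumulator of its ready heavy child to its own. Ready agents broadcast their accumulators.
>
> **Spread** ($T_2$ rounds). The top vertex $c$ of each heavy path of level $l$ floods its accumulator down $\mathcal T_c$. Each agent of $\mathcal T_c$ stores this value in its register and repeats it until the phase ends.
>
> **Output:** $z_i$.

### 4.2 Correctness and running time

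**Theorem 1.** If $S_v\ge C(\beta+L)$ for all $v$, then LR-SUM uses at most $S_v/2+O(\beta+L)$ bits at agent $v$ and runs for
$$O\big(\operatorname{cost}(\mathcal T)\log N\log(N/\delta)\big)$$
rounds. With probability at least $1-\delta$, every agent outputs the exact sum. □

*Proof.* See Appendix A.

## 5. Loss-Resilient GNE Seeking with Node Variables (LR-GENO)

### 5.1 Algorithm design

Given exact sums, we combine two standard methods: projected pseudo-gradient steps for the strategies, and the ellipsoid method [21] for the multiplier.

Let $\mathcal B:=[0,2\kappa^2]^m$, with diameter $\rho:=2\kappa^2\sqrt m$, and define $\operatorname{gap}(g,\lambda):=\max_{\mu\in\mathcal B}\langle g,\lambda-\mu\rangle$. For $\varepsilon\in(0,1/2)$, set
$$
\theta:=\frac{\varepsilon^2}{8N},\qquad\eta:=\frac{\theta^2}{8\rho(1+\rho)^2},\qquad\nu:=\frac{\eta}{16\kappa^2N},\qquad K:=\Big\lceil2\kappa^2\ln\frac{8\sqrt N}\eta\Big\rceil.
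$$
We write $[\cdot]$ for rounding to a common dyadic grid, with mesh of order $\nu$ and Euclidean error at most $\nu$. LR-SUM adds bounded grid vectors exactly by working modulo an integer of order $N/\nu$.

> **Algorithm 2: LR-GENO**
>
> Agent $i$ stores a grid point $y_i$, initially zero, which represents $x_i:=\operatorname{proj}_{\Omega_i}(y_i)$. All agents store the same ellipsoid, initially the ball of radius $\lceil\rho\rceil$ around the origin.
>
> **Iteration.** Let $\lambda$ be the center of the ellipsoid. If $\lambda\notin\mathcal B$, cut through $\lambda$ parallel to a violated bound, keeping $\mathcal B$. Otherwise:
>
> 1. Repeat $K$ times:
>    - **Communication.** Compute $\tilde\sigma:=\frac1N\sum_i[A_ix_i]$ by LR-SUM. Broadcast $[x_i]$ for $2\tau$ rounds, and store $[x_j]$ for $j\in\mathcal C_i$.
>    - **Local update.** $y_i\leftarrow\big[x_i-\kappa^{-2}\big(G_i(x_i;([x_j])_{j\in\mathcal C_i},\tilde\sigma)+A_i^\top\lambda\big)\big]$.
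> 2. Compute $\tilde\sigma$ again and set $\tilde g:=[b/N]-\tilde\sigma$.
> 3. If $\operatorname{gap}(\tilde g,\lambda)\le\theta$, stop and output $x_i$. Otherwise apply the cut $\{\mu:\langle\tilde g,\mu-\lambda\rangle\le0\}$.

### 5.2 Convergence

**Theorem 2.** Let $\varepsilon\in(0,1/2)$ and suppose that
$$S_i\ge C(1+|\mathcal C_i|)\log(N/\varepsilon)\quad\text{for all }i. \tag{3}$$
For a suitable $\delta$, LR-GENO fits in this memory and stops within $C\operatorname{cost}(\mathcal T)\log^4(N/\varepsilon)$ rounds. Its output satisfies $\|\hat{\boldsymbol x}-\boldsymbol x^*\|\le\varepsilon$ with probability at least $1-\varepsilon/2$. □

*Proof.* See Appendix B.

**Remark 1.** Condition (3) allows an agent to hold the arguments of its own cost and $O(1)$ further numbers, whatever its degree. This is the finite-precision meaning of *node variables*.

LR-GENO uses little of the freedom in Section 3.1.3. It is deterministic, ignores acknowledgements, and broadcasts packets of $O(\log(N/\varepsilon))$ bits. It also respects the memory bound between any two packets of a round. □

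## 6. A Matching Lower Bound for All Algorithms

We now turn to the main result. The hard games are scalar and quadratic. Fix an agent $r$, bits $(u_j)_{j\ne r}$, and $b\in\{|u|,|u|+1\}$. The game $\Gamma(u,b)$ is

$$
\begin{aligned}
&f_j=\tfrac12(x_j-2)^2,\quad\Omega_j=[-1,u_j]\quad(j\neq r),\\
&f_r=\tfrac12(x_r-1)^2,\quad\Omega_r=[-1,1],\qquad\textstyle\sum_ix_i\le b.
\end{aligned} \tag{4}
$$

It is admissible, with $\bar{\boldsymbol x}=-\mathbf 1$. Conditions (2) hold with
$$x_j^*=u_j,\qquad x_r^*=b-|u|\in\{0,1\},\qquad\lambda^*=1-x_r^*.$$
So agent $r$ must find out whether the others leave one unit of capacity. We say that an algorithm *solves* (4) if $|\hat x_r-x_r^*|<1/2$ with probability at least $2/3$ on each of these games.

Suppose that the new state of an agent $v$ depends on what a set $B$ of agents has sent. Then it also depends on whether anything from $B$ has arrived. This is a fresh random event, and recording it takes up memory. For disjoint sets these events are independent, so their costs add up. The next lemma makes this precise.

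**Lemma 1** (Assignment). Suppose that a $T$-round algorithm solves (4). Let $r\in U\subseteq\mathcal N$ and $J\subseteq\mathcal N\setminus U$. For $j\in J$, let $B_j$ be the ball of radius $T$ around $j$ in $\mathcal G-U$, and assume that these balls are pairwise disjoint. Then there is a map $\pi:J\to U$ such that $\pi(j)$ has a neighbor in $B_j$ for every $j$, and
$$
\sum_{j:\,\pi(j)=v}q(B_j,v)\le800\,S_vT\qquad\text{for all }v\in U.
$$
No bound on the memory of the agents outside $U$ is needed. □

*Proof.* See Appendix C.

We apply the lemma to $L$ suitable pairs $(U,J)$ and join the resulting assignments into one spanning tree. This gives the main theorem.

**Theorem 3.** For every connected graph, all loss probabilities in $[0,1/2]$, all memory sizes and every $\varepsilon\in(0,1/2)$,
$$T^*(\varepsilon)\ge\frac{\Psi}{808\,\lceil\log_2N\rceil}.$$
Consequently, under (3),
$$\frac{\Psi}{808\,\lceil\log_2N\rceil}\ \le\ T^*(\varepsilon)\ \le\ C\,\Psi\log^4(N/\varepsilon).\qquad\square$$

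*Proof.* See Appendix C.

**Remark 2** (Consensus and optimization). An agent $r$ that knows $|u|$ solves (4). Hence, when $S_i\ge CL$ for all $i$, the quantity $\Psi$ is also the round complexity of exact average consensus on binary inputs, up to logarithmic factors. The costs in (4) are separable, so the lower bound applies to distributed resource allocation as well. □

**Remark 3** (Finding a tree). The proof of Theorem 3 is constructive. Given $T$, it needs only maximal families of short paths and solutions of the linear programs (10). If $S_i\ge CL$ for all $i$, Theorem 1 shows that these programs are feasible for all $T\ge C\Psi\log^2N$. For rational loss probabilities, doubling $T$ therefore finds a tree of cost $O(\Psi\log^3N)$ in polynomial time. □

**Remark 4** (Acknowledgements). It matters that acknowledgements can be lost. If they always arrived, each agent could repeat its subtree sum to its parent in a breadth-first tree until it is acknowledged. The parent would only need to add and count. A sum would then take $O(D\log N)$ rounds with node variables on every graph of diameter $D$. □

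## 7. Examples

### 7.1 Comparison between networks

Let $D$ be the diameter of $\mathcal G$. If there are no losses, or if $S_i\ge|\mathcal N_i|$ for all $i$, a breadth-first tree shows that $D/2\le\Psi\le D+1$. For uniform parameters $p$ and $S$, we obtain the following values.

| Network | $\Psi$, up to logarithmic factors |
|---|---|
| Tree with maximum degree $\Delta$ | $D+p\Delta/S$ |
| Complete graph or wheel | $1$ |
| Complete bipartite graph with $a\le N/4$ coordinators on one side | $1+pN/(aS)$ |
| Hub joined by $k$ edges to each of $M$ disjoint cliques | $1+Mp^k/S$ |

The first row follows directly from Definition 2. For the complete graph, use a binary tree. For the wheel, cut the rim into arcs of between $L$ and $2L$ vertices and attach each arc to the hub.

In the bipartite graph, any rooted spanning tree has at least $N-2a$ leaves on the large side, and each adds $p$ to the load of a coordinator. Conversely, join the coordinators by a subdivided binary tree and share the other agents evenly among them.

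In the last graph, at least $M-1$ cliques each add at least $p^k$ to the load of the hub. A binary tree in each clique gives the matching bound.

Degree and diameter therefore do not determine the price of node variables. The star and the wheel have the same maximum degree and diameter, yet the wheel needs only polylogarithmically many rounds. For the star, Lemma 1 with the hub as $r$, $U=\{r\}$ and $J$ the set of leaves gives

$$T^*(\varepsilon)\ge\frac{p(N-1)}{800\,S_{\rm hub}}. \tag{5}$$

### 7.2 Asynchronous activations

The obstruction persists in the activation model of [3]. At each step, one agent, drawn independently and uniformly, updates its state and writes to its neighbors. Suppose that each write is lost independently with a fixed probability $p\in(0,1/2]$, without acknowledgement. A delivered write is merged into the memory of the recipient by an arbitrary rule.

**Corollary 1.** Consider a star whose hub has $O(\log N)$ bits of private and public memory in total. Any algorithm in this model that reaches accuracy $\varepsilon<1/2$ with probability at least $3/4$ on every admissible game needs at least $N^{2-o(1)}$ activations. □

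*Proof.* See Appendix D.

Without losses, or with one additional bit per edge, the hub can sum the bits of all leaves within $O(N\log N)$ activations.

## 8. Conclusion

Equilibrium seeking with node variables is possible over every connected lossy network. Its optimal running time is the spanning-tree quantity $\Psi$, up to logarithmic factors. Coding, randomization, long packets and acknowledgements over the same lossy links cannot improve on this by more than such factors.

The logarithmic gap remains open, and we have not optimized the dependence on $d$ and $\kappa$. LR-GENO uses a common round counter, a precomputed tree and a reading order chosen by the receiver. It would be useful to know whether these can be dispensed with, and what replaces $\Psi$ on time-varying graphs.

## Appendix A. Proof of Theorem 1

*Resources.* The pending list takes $k_vL\le S_v/2$ bits. The accumulator, the register, a pointer to the next untried child, the list length and a few flags take $O(\beta+L)$ bits. Pending children precede untried ones in the reading order, so one pass over the packets per round suffices.

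Since $k_v\ge S_v/(4L)$ and $\operatorname{cost}(\mathcal T)\ge1$, the number of rounds is
$$(L+1)(T_1+2T_2)=O\big(L^2\operatorname{cost}(\mathcal T)+L\tau\big),$$
which is within the stated bound.

*Correctness.* Suppose that every phase finishes in its allotted time. We claim that at the start of stage $l$, for each light vertex $c$ of level $l+1$, every register in $\mathcal T_c$ holds the sum of the inputs in $\mathcal T_c$. This is vacuous for $l=L$.

Given the claim for $l$, Collect adds the sum of each such subtree exactly once to the accumulator of its parent. Climb brings to the top $c$ of each heavy path of level $l$ the sum over $\mathcal T_c$, and Spread distributes it. Subtrees of different tops of the same level are disjoint, so these operations do not interfere. This proves the claim for $l-1$. After stage $0$, every agent holds the total.

*Duration of Collect.* Fix $v$ and write $q_c:=q(\mathcal T_c,v)\le1/2$. The decision to try $c$ is made before its group is read. Hence each try fails with probability $q_c$, independently of the past. If the phase is continued indefinitely, the numbers $Z_c$ of failed tries are independent, with $\mathbb P[Z_c\ge k]=q_c^k$. In particular, $\mathbb P[Z_c\ge\tau]\le2^{-\tau}$, and
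$$\mathbb E\,(3/2)^{Z_c}=\frac{1-q_c}{1-3q_c/2}\le1+2q_c.$$
Let $Z:=\sum_cZ_c$. Since $(3/2)^5>e^2$, Markov's inequality gives
$$\mathbb P[Z\ge5\operatorname{load}(v)+3\tau]\le e^{2\operatorname{load}(v)}(2/3)^{5\operatorname{load}(v)+3\tau}\le2^{-\tau}.$$

A round that leaves some light child untried ends with a full list, and every entry of that list failed in that round. There are at most $Z/k_v$ such rounds. After one more round every light child has been tried, and pending children are retried in each round. So $T_1$ rounds suffice unless one of the events above occurs.

*Duration of Climb and Spread.* In both phases, a message must advance along a path of at most $\operatorname{depth}(\mathcal T)$ edges. In each round it advances with conditional probability at least $1/2$. With $X$ binomial with parameters $(T_2,1/2)$, the probability that it does not arrive is at most
$$\mathbb P[X<\operatorname{depth}(\mathcal T)]\le2^{\operatorname{depth}(\mathcal T)}\,\mathbb E\,2^{-X}=2^{\operatorname{depth}(\mathcal T)}(3/4)^{T_2}\le2^{-\tau}.$$

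There are at most $2N$ bad events for Collect, $N$ for Climb and $N(L+1)$ for Spread. Their total probability is at most $5NL\,2^{-\tau}\le\delta$. ∎

## Appendix B. Proof of Theorem 2

Assume first that all sums and all exchanges with neighbors succeed. Then all agents hold the same ellipsoid.

*Dual estimates.* Taking $\boldsymbol x=\bar{\boldsymbol x}$ in (2) gives
$$(N/\kappa)\|\lambda^*\|_1\le\langle\lambda^*,b-A\bar{\boldsymbol x}\rangle\le\langle F(\boldsymbol x^*),\bar{\boldsymbol x}-\boldsymbol x^*\rangle\le2\kappa N,$$
so $\lambda^*\in\mathcal B$.

For $\lambda\in\mathcal B$, let $\boldsymbol x(\lambda)$ solve the variational inequality of $F+A^\top\lambda$ on $\boldsymbol\Omega$. Define
$$g(\lambda):=b/N-\sigma(\boldsymbol x(\lambda)),\qquad e(\lambda):=\langle g(\lambda),\lambda-\lambda^*\rangle.$$
Then $\|g(\lambda)\|\le2\sqrt m+1\le\rho$. By (2), $\boldsymbol x(\lambda^*)=\boldsymbol x^*$ and $\langle g(\lambda^*),\mu-\lambda^*\rangle\ge0$ for all $\mu\ge0$.

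Adding the variational inequalities of $\boldsymbol x(\lambda)$ and $\boldsymbol x^*$, and using strong monotonicity and $\|A\|\le\sqrt N$, we get

$$
\|g(\lambda)-g(\lambda^*)\|^2\le\frac{\|\boldsymbol x(\lambda)-\boldsymbol x^*\|^2}N\le\langle g(\lambda)-g(\lambda^*),\lambda-\lambda^*\rangle\le e(\lambda). \tag{6}
$$

For $\mu\in\mathcal B$, it follows that $\langle g(\lambda),\lambda^*-\mu\rangle\le\langle g(\lambda)-g(\lambda^*),\lambda^*-\mu\rangle\le\rho\sqrt{e(\lambda)}$. Hence

$$e(\lambda)\le\operatorname{gap}(g(\lambda),\lambda)\le e(\lambda)+\rho\sqrt{e(\lambda)}. \tag{7}$$

*Inner loop.* The map $\boldsymbol x\mapsto\operatorname{proj}_{\boldsymbol\Omega}(\boldsymbol x-\kappa^{-2}(F(\boldsymbol x)+A^\top\lambda))$ has fixed point $\boldsymbol x(\lambda)$. It contracts on $\boldsymbol\Omega$ with factor $\sqrt{1-\kappa^{-2}}\le1-1/(2\kappa^2)$.

Rounding changes the update of one agent by at most $\nu+\sqrt N\nu/\kappa$, and the collective update by at most $2N\nu$. After $K$ steps,
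$$\|\boldsymbol x-\boldsymbol x(\lambda)\|\le2\sqrt N\exp\big(-K/(2\kappa^2)\big)+4\kappa^2N\nu\le\eta/2.$$
Therefore $\|\tilde g-g(\lambda)\|\le\eta/2+2\nu\le\eta$. The gaps of $\tilde g$ and $g(\lambda)$ differ by at most $\rho\eta\le\theta/2$.

*Accuracy.* If the algorithm stops, (7) gives $e(\lambda)\le2\theta$. Then (6) gives $\|\boldsymbol x(\lambda)-\boldsymbol x^*\|\le\varepsilon/2$, and the output is within $\varepsilon$ of $\boldsymbol x^*$.

*Termination.* If the stopping test fails, then $\operatorname{gap}(g(\lambda),\lambda)>\theta/2$. By (7),
$$e(\lambda)>\frac{\theta^2}{4(1+\rho)^2}=2\rho\eta.$$
Every $\mu$ in $\mathcal Z:=\{\mu\in\mathcal B:\|\mu-\lambda^*\|\le\eta\}$ then satisfies $\langle\tilde g,\lambda-\mu\rangle\ge e(\lambda)-2\rho\eta>0$. So $\tilde g\neq0$, and all cuts retain $\mathcal Z$. This set contains a cube of side $\eta/\sqrt m$.

We use the finite-precision central-cut ellipsoid method [21, Theorem 3.2.1 and its proof]. For a fixed dimension and initial ball, and any $V\in(0,1/2)$, it can be run with numbers of $O(\log(1/V))$ bits. After $O(\log(1/V))$ cuts, its ellipsoid has volume less than $V$ and contains every convex subset of the initial ball retained by all cuts.

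Taking $V=(\eta/\sqrt m)^m$ shows that LR-GENO stops after $O(\log(N/\varepsilon))$ iterations.

*Resources.* All stored numbers have $O(\log(N/\varepsilon))$ bits, so (3) suffices. The number of calls to LR-SUM is at most some $n_0=O(\log^2(N/\varepsilon))$. Choose $\delta:=\varepsilon/(4n_0)$, and let each agent halt when this budget of calls is used up or a register overflows.

An exchange with neighbors fails with probability at most $N^22^{-2\tau}\le\delta$. The total failure probability is thus at most $2n_0\delta=\varepsilon/2$. Theorem 1 gives the running time. ∎

## Appendix C. Proofs of Section 6

### C.1 A chain inequality

The following inequality is known with a larger constant [15, 22]. We include a short proof.

**Lemma 2.** Let $P$ and $Q$ be laws of a finite-valued sequence $(Y_1,\dots,Y_n)$, given by kernels $P_k(\cdot|y_{<k})$ and $Q_k(\cdot|y_{<k})$ defined for all histories. Then
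$$h^2(P,Q)\le4\,\mathbb E_P\sum_kh_k^2,\qquad h_k:=h\big(P_k(\cdot|Y_{<k}),Q_k(\cdot|Y_{<k})\big).\qquad\square$$

*Proof.* Work under $P$. Let $\xi_k:=\sqrt{Q_k(Y_k|Y_{<k})/P_k(Y_k|Y_{<k})}$ and $Z:=\prod_k\xi_k$, so that $\mathbb EZ=1-h^2(P,Q)$. Conditionally on $Y_{<k}$,
$$\mathbb E\,\xi_k=1-h_k^2,\qquad\mathbb E(\xi_k-1)^2\le2h_k^2.$$

The function $\chi(z):=\max\{2-z,0\}^2$ is convex and nonincreasing, and its derivative is $2$-Lipschitz. For $0\le z\le2$, still conditionally,
$$\mathbb E\,\chi(z\xi_k)\le\chi(z)+2(2-z)z\,h_k^2+2z^2h_k^2\le\chi(z)+8h_k^2.$$
The final bound also holds for $z>2$, because then $\chi(z\xi_k)\le\chi(2\xi_k)$ and $\chi(z)=\chi(2)$.

Iterating gives $\mathbb E\chi(Z)\le1+8\,\mathbb E\sum_kh_k^2$. Since $\chi(z)\ge1+2(1-z)$, we also have $\mathbb E\chi(Z)\ge1+2h^2(P,Q)$. ∎

### C.2 Proof of Lemma 1

Assume $J\ne\varnothing$ and write $q_{jv}:=q(B_j,v)$. We use the $2^{|J|+1}$ games $\Gamma(u,b)$ with $u_i=0$ for $i\notin J$.

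**Step 1: the transcript.** Let $\Xi$ consist of the seed and the loss indicators of all packets and their acknowledgements, except for packets sent from $\bigcup_jB_j$ to $U$ and the acknowledgements of those packets.

Order the pairs $k=(t,v)\in\{1,\dots,T\}\times U$ lexicographically. Let $R_{kj}\subseteq B_j\cap\mathcal N_v$ be the set of agents in $B_j$ whose packet reaches $v$ in round $t$. Let $W_{kj}\subseteq R_{kj}$ be the set of those that also receive the acknowledgement. The transcript is the sequence
$$Y_k:=\big(s_v(t),(W_{kj})_{j\in J}\big).$$
The pairs $(R_{kj},W_{kj})$, $j\in J$, are independent of each other and of $(\Xi,Y_{<k})$.

Fix $b$, $\Xi$ and arbitrary values of the transcript up to round $t$. The agents outside $U$ can be run for $t$ rounds against these values. Indeed, the packets sent by $U$ are determined by the transcript, and every delivery or acknowledgement seen outside $U$ is recorded in $\Xi$ or in the transcript.

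By induction on $t$, the resulting state of $w\notin U$ at time $t$ depends on $u_j$ only if $w$ is within distance $t$ of $j$ in $\mathcal G-U$. Thus, given the transcript, only packets sent from $B_j$ can depend on $u_j$. For $k=(t,v)$, we can therefore write
$$s_v(t)=\phi_k^\Gamma\big(\Xi,Y_{<k},(R_{kj})_{j\in J}\big).$$
The map $\phi_k^\Gamma$ is defined for all histories. For fixed $b$, its value does not depend on $u_j$ when $R_{kj}=\varnothing$.

Let $P_k^\Gamma$ be the resulting kernel of $Y_k$ given $(\Xi,Y_{<k})$. Define $Q_k^{\Gamma,j}$ in the same way, but with $\varnothing$ substituted for $R_{kj}$ inside $\phi_k^\Gamma$. The acknowledgements keep their original law. For fixed $b$, the kernel $Q_k^{\Gamma,j}$ does not depend on $u_j$.

**Step 2: the memory constraint.** We claim that for $k=(t,v)$ and every $\Gamma$, $\Xi$ and history,

$$\sum_{j\in J}q_{jv}\,h^2\big(P_k^\Gamma,Q_k^{\Gamma,j}\big)\le2S_v\ln2. \tag{8}$$

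Fix these quantities and drop them from the notation. Write $s=\phi(R)$, with $R=(R_j)_j$ and $W=(W_j)_j$. The sets $R_j$ are conditionally independent given $W$, so
$$\sum_j\mathrm I(s;R_j\mid W)\le\mathrm I(s;R\mid W)\le S_v\ln2.$$
It remains to prove that $q_{jv}h^2(P,Q^j)\le2\,\mathrm I(s;R_j\mid W)$. We may assume $q_{jv}>0$.

Condition on $W_{-j}:=(W_i)_{i\ne j}$. For $E\subseteq B_j\cap\mathcal N_v$, let $\mu_E$ be the conditional law of $\phi(R)$ with $R_j$ set to $E$. This is also the law of $s$ given $R_j=E$ and $W$, whatever the value of $W_j$. Let $\bar\mu$ be the conditional law of $s$ given $W_j=\varnothing$.

Keeping only the terms with $W_j=\varnothing$ in the mutual information, and using $\mathrm{KL}\ge2h^2$, we obtain
$$\mathrm I(s;R_j\mid W)\ge2\,\mathbb E\sum_E\mathbb P[R_j=E,W_j=\varnothing]\,h^2(\mu_E,\bar\mu).$$
Here and in the rest of this step, $\mathbb E$ averages over $W_{-j}$. Now
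$$\mathbb P[R_j=E,W_j=\varnothing]=\mathbb P[R_j=E]\prod_{w\in E}p_{wv}.$$
This is at least $q_{jv}\mathbb P[R_j=E]$ for every $E$, and it equals $q_{jv}$ for $E=\varnothing$. Hence $\mathrm I(s;R_j\mid W)$ is at least each of
$$2q_{jv}\,\mathbb E\sum_E\mathbb P[R_j=E]\,h^2(\mu_E,\bar\mu)\qquad\text{and}\qquad2q_{jv}\,\mathbb E\,h^2(\mu_\varnothing,\bar\mu).$$

The laws $P$ and $Q^j$ have the same marginal on $W$. Given $W$, the state has law $\sum_E\mathbb P[R_j=E\mid W_j]\,\mu_E$ under $P$, and law $\mu_\varnothing$ under $Q^j$. By convexity and the triangle inequality,
$$
\begin{aligned}
h^2(P,Q^j)&\le\mathbb E\sum_E\mathbb P[R_j=E]\,h^2(\mu_E,\mu_\varnothing)\\
&\le2\,\mathbb E\sum_E\mathbb P[R_j=E]\,h^2(\mu_E,\bar\mu)+2\,\mathbb E\,h^2(\mu_\varnothing,\bar\mu).
\end{aligned}
$$
Multiplying by $q_{jv}$ gives the required inequality, and (8) follows.

**Step 3: every bit must reach $U$.** Define
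$$y_{jv}(\Gamma):=\mathbb E\sum_{t=1}^Th^2\big(P_{(t,v)}^\Gamma,Q_{(t,v)}^{\Gamma,j}\big),$$
where the expectation is over $\Xi$ and the transcript of the algorithm on $\Gamma$. If $v$ has no neighbor in $B_j$, the two kernels coincide and $y_{jv}(\Gamma)=0$.

Fix $j$ and a vector $u$ with $u_j=0$. Let $u'$ be obtained from $u$ by setting $u_j=1$. Put $b=|u|+1$, $\Gamma=\Gamma(u,b)$ and $\Gamma'=\Gamma(u',b)$.

We have $x_r^*=1$ in $\Gamma$ and $x_r^*=0$ in $\Gamma'$. Since $r\in U$, its output is the same function of $(\Xi,Y)$ in both games. The two laws of $(\Xi,Y)$ are therefore at total variation distance at least $1/3$, and at squared Hellinger distance at least $1/18$.

On the other hand, $Q_k^{\Gamma,j}=Q_k^{\Gamma',j}$ for all $k$. For each $\Xi$, compare both transcript laws with the law generated by these common kernels. Applying the triangle inequality and Lemma 2, and averaging over $\Xi$, gives

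$$\frac1{18}\le8\sum_{v\in U}\big(y_{jv}(\Gamma)+y_{jv}(\Gamma')\big). \tag{9}$$

**Step 4: rounding.** Let $\bar y_{jv}$ be the average of $y_{jv}(\Gamma)$ over the $2^{|J|+1}$ games. For each $j$, inequality (9) holds for $2^{|J|-1}$ disjoint pairs of games. Thus $\sum_v\bar y_{jv}\ge1/576$. By (8), $\sum_jq_{jv}\bar y_{jv}\le2S_vT\ln2$.

Since $1152\ln2<799$, the numbers $\alpha_{jv}:=\bar y_{jv}/\sum_{v'}\bar y_{jv'}\ge0$ satisfy

$$
\sum_{v\in U}\alpha_{jv}=1,\qquad\sum_{j\in J}q_{jv}\alpha_{jv}\le799\,S_vT,\qquad\alpha_{jv}=0\ \text{ if }q_{jv}>\tfrac12. \tag{10}
$$

This is a fractional schedule of jobs $j$ on machines $v$, with processing times $q_{jv}$.

The rounding theorem of Lenstra, Shmoys and Tardos [19, Theorem 1] applies to any fractional schedule that meets given machine deadlines and uses only processing times at most $t_0$. It yields, in polynomial time, an integral schedule that uses only such processing times and exceeds each deadline by at most $t_0$. Taking $t_0=1/2$ gives $\pi$. ∎

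### C.3 Proof of Theorem 3

The upper bound is Theorem 2, applied to a tree of minimum cost. For the lower bound, suppose that an algorithm solves (4) in $T\ge1$ rounds. We construct a spanning tree rooted at $r$ with cost at most $808\,TL$.

**Halving.** Let $K_0:=\mathcal N\setminus\{r\}$. For $l=0,\dots,L-1$, choose a maximal family of vertex-disjoint paths in $\mathcal G-\{r\}$, each with at most $2T$ edges and with two distinct endpoints in $K_l$. Define:

- $U_l$, the set consisting of $r$ and all vertices of these paths;
- $J_l:=K_l\setminus U_l$;
- $K_{l+1}$, a set consisting of one endpoint of each path.

Then $|K_{l+1}|\le|K_l|/2$, so $K_L=\varnothing$.

By maximality, the balls $B_j$ of radius $T$ around the vertices $j\in J_l$ in $\mathcal G-U_l$ are pairwise disjoint. Lemma 1 provides a map $\pi_l:J_l\to U_l$.

**Growing the tree.** Start from the single vertex $r$ and process $l=L-1,\dots,0$. Before phase $l$, the tree contains $K_{l+1}$. We extend it in two steps so that it contains $K_l$.

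First, traverse each path of phase $l$ from its endpoint in $K_{l+1}$. Make each vertex that is not yet in the tree a child of its predecessor. Now $U_l$ lies in the tree. Each vertex gains at most one child, and the depth grows by at most $2T$.

Second, treat each $j\in J_l$ according to the following cases. Different $j$ do not interfere, because their balls are disjoint and avoid $U_l$.

(a) *The ball $B_j$ meets the tree.* Follow a path of at most $T$ edges inside $B_j$ from $j$ until it first meets the tree, and attach it there. Each vertex of $B_j$ gains at most one child.

(b) *The ball $B_j$ does not meet the tree.* Let $v=\pi_l(j)$. Let $V_j$ consist of all neighbors of $v$ in $B_j$ if there are at most $L$, and of any $L$ of them otherwise. Then
$$q(V_j,v)\le q(B_j,v)+2^{-L}.$$
In a breadth-first tree of $B_j$ rooted at $j$, take the union of the paths from $j$ to $V_j$. This is a tree of diameter at most $2T$ and maximum degree at most $L+1$. Re-root it at a vertex of $V_j$ and make that vertex a child of $v$.

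The second step increases the depth by at most $2T+1$. After phase $0$ the tree spans $\mathcal G$, and its depth is at most $(4T+1)L\le5TL$.

**Loads.** Subtrees only grow during the construction, so the contribution of a child to the load of its parent never increases. Every child contributes at most $1/2$.

In one phase, the first step adds at most $1/2$ to the load of any vertex. In the second step, a vertex $v\in U_l$ gains at most
$$\sum_{j:\,\pi_l(j)=v}\big(q(B_j,v)+2^{-L}\big)\le800\,S_vT+1.$$
A vertex outside $U_l$ gains at most $1/2$ in case (a). In case (b) it gains at most $(L+1)/2\le L$, and this happens only in the phase in which it joins the tree. Hence
$$\operatorname{load}(v)\le L\big(800\,S_vT+\tfrac32\big)+L\le803\,S_vTL.$$
Together with the depth bound, this gives $\Psi\le808\,TL$. ∎

## Appendix D. Proof of Corollary 1

Suppose that the algorithm uses $M\le N^2$ activations. Fix $\zeta\in(0,1)$, and put $n:=\lceil N^{1-\zeta}\rceil$ and $k:=\lceil4/\zeta\rceil$.

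Cut the activation sequence into blocks of length $n$, and cut it also before and after each activation of the hub. By Markov's inequality, with probability at least $23/24$ the hub is activated at most $24M/N$ times. There are then at most $49M/n+1$ pieces.

The probability that some leaf is activated more than $k$ times in one block is at most $N^3(n/N)^{k+1}=o(1)$. For large $N$, both bounds therefore hold with probability at least $11/12$.

Include the activation sequence in the shared seed. When both bounds hold, we simulate each piece by one round on a star with loss probability $p^k$. Within a piece, no sender receives anything. Each sender can thus compute its at most $k$ writes in advance and put them in one packet.

If the packet is lost, all these writes are declared lost. If it arrives, the recipient uses the seed to draw $k$ independent losses of probability $p$, conditioned on at least one delivery, and applies them to the writes in order. Unconditionally, the simulated losses are independent with probability $p$. The recipient merges the surviving writes in the order of activation.

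The simulation succeeds with probability at least $3/4-1/12=2/3$. By (5),
$$\frac{49M}n+1\ge\frac{p^k(N-1)}{800\,S_{\rm hub}}.$$
Hence $M=\Omega(N^{2-\zeta}/\log N)$ for every fixed $\zeta\in(0,1)$. ∎
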